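# Is SLOE Well Posed? Recovering the Signal Strength from Its Corrupted Version in High-Dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of features is a fixed fraction of the sample size, inference in logistic regression needs corrections that depend on the unknown signal strength $\gamma$. The SLOE method of Yadlowsky et al. (2021) estimates the *corrupted* signal strength $\eta$ instead, and solves for the corrections with $\eta$ as input. This is legitimate only if $\eta$ determines $\gamma$, which to our knowledge has never been proved. We prove it for the maximum likelihood estimator (MLE) in the Gaussian model of that paper: $\partial\eta/\partial\gamma>0$ at every aspect ratio and positive signal strength for which the MLE exists. It follows that the SLOE equations have at most one solution with positive signal, and that SLOE confidence intervals have nominal asymptotic coverage. We also prove that this property is fragile. At every aspect ratio below $1/2$, all sufficiently small amounts of label smoothing (Diaconis–Ylvisaker penalization) destroy it. For any fixed amount of smoothing, any two signal strengths give the same $\eta$ at some aspect ratio. The training loss, in contrast, identifies $\gamma$ in all of these settings.

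## 1 Introduction

Logistic regression is the default model for relating a binary outcome $Y\in\{0,1\}$ to features $X\in\mathbb R^d$. It specifies

$$E[Y\mid X=x]=g(\beta^\top x),\qquad g(t)=\frac1{1+e^{-t}}.$$

Much of its appeal lies in the confidence intervals (CIs) and $p$-values that accompany the MLE $\hat\beta$. The textbook versions are wrong when $d/n\to\kappa>0$. Sur and Candès (2019) and Zhao, Sur and Candès (2022) showed how to repair them using constants that depend only on $\kappa$ and the signal strength $\gamma^2=\operatorname{var}(\beta^\top X)$.

Since $\gamma$ is unknown, Yadlowsky et al. (2021) proposed working with the corrupted signal strength $\eta^2=\lim\operatorname{var}(\hat\beta^\top X)$. Their estimator, SLOE, is consistent for $\eta$. A further step is needed to obtain consistent corrections: the map $\gamma\mapsto\eta$, which is defined implicitly by three nonlinear equations, must be invertible.

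That step is not a formality. The quantity $\eta^2$ is a sum of a signal term and a noise term, and a stronger signal can shrink the noise term. If the labels are fitted by least squares at $\kappa=1/2$, the two effects cancel exactly and $\eta$ does not depend on $\gamma$ at all.

This paper asks when $\eta$ determines $\gamma$. For the MLE, it does so throughout the existence region (Theorem 1). For the closely related estimator that smooths the labels, it can fail to do so however slight the smoothing (Theorem 2). We then give a replacement statistic that works in both cases (Proposition 1).

## 2 Preliminaries

This section recalls the equations behind the dimensionality corrections and reviews how their input is estimated.

### 2.1 Logistic Regression in High Dimensions

Throughout, $X_i\sim N(0,\Sigma)$ independently with $\Sigma$ positive definite, $d/n\to\kappa$, and $\beta^\top\Sigma\beta\to\gamma^2$. There is no intercept. For $\epsilon\in[0,1/2)$, let $\hat\beta$ attain

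$$\hat L=\min_{w\in\mathbb R^d}\frac1n\sum_{i=1}^n\ell_\epsilon\big((2Y_i-1)X_i^\top w\big),\qquad \ell_\epsilon(t)=\log(1+e^{-t})+\epsilon t .$$

The choice $\epsilon=0$ gives the MLE. A positive $\epsilon$ replaces the labels $0,1$ by $\epsilon,1-\epsilon$. This is the Diaconis–Ylvisaker penalized estimator studied by Sterzinger and Kosmidis (2026), which exists even for separable data.

Let $\phi$ be the standard normal density. Let $T$ have density $2\phi(t)g(\gamma t)$, and let $G\sim N(0,1)$ be independent of $T$. The MLE exists asymptotically when $\kappa$ is below

$$\kappa_\star(\gamma)=\min_{c\in\mathbb R}E(cT+G)_-^2,\qquad x_-=\max(-x,0),$$

and fails to exist above it (Candès and Sur, 2020). This frontier decreases continuously and strictly from $1/2$ to $0$. We write $\gamma_\star(\kappa)$ for its inverse. We call $(\epsilon,\kappa,\gamma)$ *admissible* if either $\epsilon=0$ and $0<\kappa<\kappa_\star(\gamma)$, or $\epsilon>0$ and $0<\kappa<1$.

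For $(\mu,s,\lambda)\in\mathbb R\times(0,\infty)^2$, put $U=\mu T+sG$ and

$$p(u)=\operatorname*{argmin}_v\Big\{\lambda\ell_\epsilon(v)+\tfrac12(u-v)^2\Big\},\qquad \psi(u)=p(u)-u=\lambda\{g(-p(u))-\epsilon\},$$

$$a=-\psi'=\frac{\lambda g'(p)}{1+\lambda g'(p)},\qquad b=p'=1-a .$$

Inside expectations, functions of $u$ are evaluated at $U$. The equations of Sur and Candès, and their extension to $\epsilon>0$ by Sterzinger and Kosmidis, read

$$E[T\psi]=0,\qquad E[a]=\kappa,\qquad E[\psi^2]=\kappa s^2. \tag{1}$$

For $\epsilon=0$, they have a unique solution if $\kappa<\kappa_\star(\gamma)$ and no solution otherwise (Koriyama and Bellec, 2025, Theorem 2.7). Lemma 1 in Appendix A gives a unique, continuously differentiable solution for all admissible parameters.

Integration by parts in $G$ and $T$ shows that a solution also satisfies

$$E[\psi p]=0,\qquad \mu=\alpha\gamma\quad\text{with}\quad\alpha:=E[g(-\gamma T)\psi]/\kappa. \tag{2}$$

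The corrections are the inflation factor $\alpha$ and the standard deviation $\sigma_\star=s/\sqrt\kappa$. The corrupted signal strength is

$$\eta_\epsilon(\kappa,\gamma)^2=\mu^2+s^2=\alpha^2\gamma^2+\kappa\sigma_\star^2 .$$

### 2.2 Estimating the Signal Strength

SLOE computes an approximate leave-one-out estimate $\hat\eta$. It then solves (1) together with $\mu^2+s^2=\hat\eta^2$, treating $\gamma$ as unknown. We call these the *SLOE equations*. Two published results about the MLE are used in Corollary 1, and nowhere else.

* **(R1)** Suppose that $\kappa<\kappa_\star(\gamma)$, that $\Sigma$ has bounded condition number, and that the empirical law of the $\sqrt n\beta_j$ converges weakly and in second moment. Then $\hat\eta\to\eta_0(\kappa,\gamma)$ in probability (Yadlowsky et al., 2021, Theorem 1 and Proposition 1).
* **(R2)** Let $\omega_j^2=1/(\Sigma^{-1})_{jj}$. If $\kappa<\kappa_\star(\gamma)$ and $\sqrt n\,\omega_j\beta_j=O(1)$, then $\sqrt n\,\omega_j(\hat\beta_j-\alpha\beta_j)/\sigma_\star\to N(0,1)$ in distribution (Zhao, Sur and Candès, 2022, Theorem 3.1).

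Neither result says whether the SLOE equations can be inverted. The resized bootstrap of Zhao and Candès (2022) also relies on a one-to-one relation between $\gamma$ and $\eta$.

The closest earlier work concerns the penalized estimator. Sterzinger (2026), who also points to Sterzinger and Kosmidis (2026, Figure 8), notes that reparameterizing does not establish invertibility, and reports that the map can fold. He proposes a moment estimator instead. Bellec (2022) avoids the equations altogether by estimating the signal and noise components of $\hat\beta$ directly. We know of no earlier proof of invertibility for the MLE, and no general theorem on its failure under smoothing.

## 3 When the Corrupted Signal Strength Identifies the Signal

We treat the MLE first, then smoothed labels, and then the replacement statistic. All proofs are in the appendices.

### 3.1 Maximum Likelihood

**Theorem 1.** *Fix $\kappa\in(0,1/2)$. Then $\partial_\gamma\eta_0(\kappa,\gamma)>0$ for every $\gamma\in(0,\gamma_\star(\kappa))$, and $\eta_0(\kappa,\cdot)$ is a homeomorphism from $[0,\gamma_\star(\kappa))$ onto $[\eta_0(\kappa,0),\infty)$. In particular, the SLOE equations have exactly one solution with $\gamma>0$ if $\hat\eta>\eta_0(\kappa,0)$, and no such solution otherwise.*

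Let $\hat\gamma$ be this solution at aspect ratio $d/n$, with $\hat\gamma=0$ if there is none. It can be found by bisection. Let $(\hat\alpha,\hat\sigma_\star,\hat\lambda)$ be the corresponding corrections. Let $\hat\omega_j^2$ be the unbiased residual variance from regressing feature $j$ on the other features.

**Corollary 1.** *Under the conditions of (R1), $(\hat\gamma,\hat\alpha,\hat\sigma_\star,\hat\lambda)\to(\gamma,\alpha,\sigma_\star,\lambda)$ in probability. If $\gamma>0$, the error is $O_P(|\hat\eta-\eta_0|+|d/n-\kappa|)$. For $\beta_j$ as in (R2), the interval*

$$\frac{\hat\beta_j}{\hat\alpha}\pm\Phi^{-1}(1-\delta/2)\,\frac{\hat\sigma_\star}{\hat\alpha\,\hat\omega_j\sqrt n}$$

*covers $\beta_j$ with probability tending to $1-\delta$.*

To prove Theorem 1, we suppose that $\partial_\gamma\eta_0=0$ and differentiate (1). This gives an overdetermined linear system. The logistic loss is decreasing, so $\psi>0$, and the mean-zero function $\psi p$ changes sign exactly once. Together with reflection symmetry, this fixes enough signs in the system to rule out all but one configuration. Two inequalities for log-concave distributions rule out the last.

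### 3.2 Smoothed Labels

If the loss has a finite minimizer, then $\psi$ changes sign and the argument breaks down. Least squares shows what can happen. Write

$$m(\gamma)=E[T]=E[G\tanh(\gamma G/2)],$$

which is strictly increasing with $m(0)=0$. For the loss $(1-t)^2/2$, the system (1) gives $\psi(u)=\kappa(1-u)$, $\mu=m(\gamma)$ and

$$\eta^2=\frac{\kappa+(1-2\kappa)\,m(\gamma)^2}{1-\kappa}.$$

This increases with $\gamma$ for $\kappa<1/2$, is constant at $\kappa=1/2$, and decreases for $\kappa>1/2$. A similar reversal occurs for every $\ell_\epsilon$ with $\epsilon>0$. Moreover, for small $\epsilon$, identification fails at arbitrarily small aspect ratios.

**Theorem 2.**

*(a) Fix $\kappa\in(0,1/2)$ and $\gamma_2>\gamma_\star(\kappa)$. For every sufficiently small $\epsilon>0$, there is $\gamma_1\in(0,\gamma_2)$ with $\eta_\epsilon(\kappa,\gamma_1)=\eta_\epsilon(\kappa,\gamma_2)$.*

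*(b) Fix $\epsilon\in(0,1/2)$ and $0\le\gamma_1<\gamma_2$. There is $\kappa\in(0,1)$ with $\eta_\epsilon(\kappa,\gamma_1)=\eta_\epsilon(\kappa,\gamma_2)$.*

**Remark.** These collisions always affect the corrections. If two signal strengths shared $\eta$, $\alpha$ and $\sigma_\star$, they would share $\alpha\gamma$. Since $\alpha\gamma>0$ for $\gamma>0$ (Lemma 1), they would be equal. So no function of $(\kappa,\eta)$ returns the right corrections in both models.

### 3.3 A Statistic That Always Identifies the Signal

Define $\mathcal L_\epsilon(\kappa,\gamma)=E[\ell_\epsilon(p)]$ at the solution of (1).

**Proposition 1.** *For all admissible parameters, $\hat L\to\mathcal L_\epsilon(\kappa,\gamma)$ in probability, and $\partial_\gamma\mathcal L_\epsilon<0$ when $\gamma>0$. Hence $\inf\{\gamma'\ge0:\mathcal L_\epsilon(d/n,\gamma')\le\hat L\}$, taken over admissible $\gamma'$, is consistent for $\gamma$.*

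The convergence is a standard Gaussian comparison argument. The point of the proposition is the monotonicity, which lets one estimate $\gamma$ from the objective value of the fit.

## 4 Discussion

**Smoothing is not a small perturbation.** It is tempting to smooth the labels slightly, as insurance against separation, and then apply SLOE unchanged. The proof of Theorem 2(a) shows why this fails. Beyond the frontier, a stronger signal allows a wider margin, so a shorter coefficient vector fits the data. The corrupted signal strength therefore rises toward the frontier and falls after it.

**Limitations.** Our results concern centered Gaussian features and no intercept, the setting in which SLOE was analyzed. With an intercept, the question becomes whether the fitted intercept and $\eta$ jointly determine the true intercept and $\gamma$. Our reflection arguments do not apply there, and we leave that question open for the MLE. We also make no claim about the relative efficiency of the estimators in Corollary 1 and Proposition 1.

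## References

* P. C. Bellec (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.
* E. J. Candès and P. Sur (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics* 48.
* S. Karlin (1968). *Total Positivity*. Stanford University Press.
* T. Koriyama and P. C. Bellec (2025). Phase transitions for the existence of unregularized M-estimators in single index models. *ICML*. arXiv:2501.03163.
* L. Lovász and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.
* P. Sterzinger (2026). Proportional-limit asymptotics for Diaconis–Ylvisaker-penalised logistic regression with fitted intercept. arXiv:2609.09831.
* P. Sterzinger and I. Kosmidis (2026). Diaconis–Ylvisaker prior penalized likelihood for $p/n\to\kappa\in(0,1)$ logistic regression. arXiv:2311.07419.
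* P. Sur and E. J. Candès (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116.
* C. Thrampoulidis, S. Oymak and B. Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.
* S. Yadlowsky, T. Yun, C. McLean and A. D'Amour (2021). SLOE: a faster method for statistical inference in high-dimensional logistic regression. arXiv:2103.12725.
* Q. Zhao and E. J. Candès (2022). An adaptively resized parametric bootstrap for inference in high-dimensional generalized linear models. arXiv:2208.08944.
* Q. Zhao, P. Sur and E. J. Candès (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. *Bernoulli* 28.

## A Proofs

All functions that we differentiate are smooth with polynomially bounded derivatives, and $T$ and $G$ have Gaussian tails. This justifies integrating by parts and differentiating under expectations. We write $\|\cdot\|_q$ for the $L^q$ norm and $\eta^2=\mu^2+s^2$. Since $g(t)+g(-t)=1$, the variable $|U|$ has the law of $\eta|G|$. Implicit differentiation gives

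$$\lambda\partial_\lambda\psi=\lambda\partial_\lambda p=b\psi,\qquad \lambda\partial_\lambda a=-(b\psi)'. \tag{3}$$

Rearranging the definition of $p$ gives $u+\lambda(\tfrac12-\epsilon)=p+\tfrac\lambda2\tanh(p/2)$. So $p$ is increasing and odd about its zero $u_1=-\lambda(\tfrac12-\epsilon)<0$. Consequently

$$p(u)>|p(-u)|\qquad\text{for }u>0. \tag{4}$$

Call a triple $(\mu,s,v)$, with $s\ge0$ and $v$ a random variable, *feasible* if $\|v-\mu T-sG\|_2\le\sqrt\kappa\,s$. Let $L(\mu,s)$ be the infimum of $E\ell_\epsilon(v)$ over feasible $v$. The first lemma adapts the variational approach of Koriyama and Bellec (2025). All lemmas are proved in Appendix B.

**Lemma 1.** *For admissible parameters, (1) has a unique solution. It is continuously differentiable in $(\kappa,\gamma)$, and $\mu>0$ when $\gamma>0$. The function $L$ is convex and coercive, and $(\mu,s,p(U))$ minimizes $E\ell_\epsilon(v)$ over feasible triples.*

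*Every feasible triple satisfies $E|v|\ge(1-\sqrt\kappa)^2\eta/4$. If $\kappa<\kappa_\star(\gamma)$, it also satisfies $Ev_-\ge c\,\eta$ for some $c=c(\kappa,\gamma)>0$.*

### A.1 Proof of Theorem 1

Here $\epsilon=0$. We first show that $\eta$ diverges at the frontier, and then that its derivative never vanishes. Together with continuity, these facts give the theorem.

**Step 1: divergence.** Suppose that $\eta$ stays bounded along a sequence $\gamma\uparrow\gamma_\star(\kappa)$. Since $a\le\lambda/4$, we have $\lambda\ge4\kappa$. The function $\psi$ is positive, and increases pointwise to $\infty$ with $\lambda$. Hence $E\psi^2=\kappa s^2$ keeps $\lambda$ bounded above and $s$ bounded away from zero. A subsequential limit then solves (1) on the frontier, where there is no solution.

**Step 2: a linear system.** Fix $\gamma\in(0,\gamma_\star(\kappa))$ and define

$$Q=\gamma T,\qquad V=\mu T,\qquad \rho=\mu/\eta,\qquad W=\frac{s^2}{\mu}T-sG=\frac V{\rho^2}-U .$$

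For $F=F(T,G)$, integration by parts gives

$$E[WF]=\frac{s^2}\alpha E[g(-Q)F]+E\Big[\frac{s^2}\mu\partial_TF-s\,\partial_GF\Big]. \tag{5}$$

The last term vanishes when $F$ is a function of $U$. Using (2), we obtain

$$\chi(u):=E[W\mid U=u]=\frac{s^2}\alpha E[g(-Q)\mid U=u]>0,\qquad E[\psi\chi]=\kappa s^2. \tag{6}$$

Let $\mathcal D[F]=E[Tg(-Q)F]$. This is the derivative of $E[F]$ in $\gamma$ through the law of $T$ alone. Define

$$\begin{aligned}
A&=-s^2E[a'\chi], & B&=-s^2E[(b\psi)'], & K&=E[aVW], & N&=E[aV\psi],\\
C&=E[b\psi^2], & \tilde C&=E[b\psi\chi], & P&=E[ap\psi], & \tilde P&=E[ap\chi],\\
r_1&=\mathcal D[V\psi], & r_2&=-s^2\mathcal D[a], & r_3&=-\mathcal D[\psi^2/2], & r_4&=\mathcal D[\psi p].
\end{aligned}$$

Suppose that $\partial_\gamma\eta=0$. With dots denoting derivatives in $\gamma$, put $\xi=-\dot s/s$ and $\zeta=\dot\lambda/\lambda$. Then $\mu\dot\mu=-s\dot s$, so $\dot\mu T+\dot sG=\xi W$. Differentiating the three equations in (1), and then $E[\psi p]=0$, gives by (3)

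$$\xi K+\zeta N=r_1, \tag{7}$$

$$\zeta B-\xi A=r_2, \tag{8}$$

$$\xi\tilde C+\zeta C=r_3, \tag{9}$$

$$\xi(\tilde C-\tilde P)+\zeta(C-P)=-r_4. \tag{10}$$

For (7) we multiplied by $\mu$ and used $E[bV\psi]=-N$. For (8) we multiplied by $s^2$. For (9) we used $\kappa s\dot s=-\xi E[\psi\chi]$. For (10) we used $(\psi p)'=b\psi-ap$ and $E[b\psi p]=-P$.

The next three lemmas hold at every solution of (1) with $\epsilon=0$ and $\gamma>0$.

**Lemma 2.**

*(a) $A$, $B$, $C$, $\tilde C$ and $\tilde P$ are positive.*

*(b) $C>2P$ and $\tilde C>\tilde P$. In particular, $C>P$.*

*(c) $r_2>0$, $r_4>0$ and $r_1>r_3>0$.*

*(d) $K=A+\tilde C+\tilde P$ and $N=\rho^2(C+P-\tilde C)$.*

**Lemma 3.** *$s^2\le2e^2\alpha^2$.*

**Lemma 4.** *If $N>C$, then $K>P$.*

**Step 3: the system has no solution.** If $\xi\ge0$, then (8) forces $\zeta>0$. The left side of (10) is then positive, while its right side is negative.

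So $\xi<0$, and (9) forces $\zeta>0$. Subtracting (9) from (7), and separately using (10), gives

$$\zeta(N-C)>|\xi|(K-\tilde C)>0,\qquad |\xi|\tilde C>\zeta(C-P)>0 .$$

In particular, $N>C$. Multiplying the two inequalities yields $(N-C)\tilde C>(K-\tilde C)(C-P)$, that is,

$$K(C-P)<(N-P)\tilde C.$$

Since $N>0$ and $\rho<1$, Lemma 2(d) gives $\tilde C\le C+P-N$. Therefore

$$K(C-P)<(N-P)(C+P-N)=P(C-P)-(N-C)(N-2P)<P(C-P).$$

Thus $K<P$, contradicting Lemma 4. $\square$

### A.2 Proof of Corollary 1

For small $h>0$, Theorem 1 and Lemma 1 give

$$\eta_0(d/n,\gamma+h)\to\eta_0(\kappa,\gamma+h)>\eta_0(\kappa,\gamma).$$

By (R1), $\Pr(\hat\gamma\ge\gamma+h)\to0$. If $\gamma>0$, the same argument applies from below. The corrections are continuous in $(\kappa,\gamma)$, so they are consistent too. For $\gamma>0$, the implicit function theorem makes all four quantities continuously differentiable in $(\kappa,\eta)$, which gives the rate.

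Finally, $\hat\omega_j^2/\omega_j^2\sim\chi^2_{n-d+1}/(n-d+1)$ tends to $1$, and $\sqrt n\,\omega_j(\hat\alpha-\alpha)\beta_j=o_P(1)$. Coverage follows from (R2) and Slutsky's lemma. $\square$

### A.3 Proof of Theorem 2

Because $\ell_\epsilon(t)=(1-\epsilon)\ell_0(t)+\epsilon\ell_0(-t)$, we have

$$\ell_\epsilon(t)\ge\epsilon|t|,\qquad \ell_\epsilon(t)\ge\ell_0(t)/2\ge t_-/2. \tag{11}$$

The zero triple is feasible, so $E\ell_\epsilon(p)\le\log2$.

**Part (a).** Define

$$\mathcal S(\gamma)=\{(\mu,s):s\ge0,\ E(1-\mu T-sG)_+^2\le\kappa s^2\},$$

and let $\varrho(\gamma)$ be its distance from the origin. This set is closed and omits the origin. For $\gamma>\gamma_\star$, choose $c$ with $E(cT+G)_-^2<\kappa$. Then $(cs,s)\in\mathcal S(\gamma)$ for large $s$, so $0<\varrho(\gamma)<\infty$. At $\gamma_\star$ the set is empty, because $E(1-U)_+^2>EU_-^2\ge\kappa s^2$. By compactness, $\varrho(\gamma)\to\infty$ as $\gamma\downarrow\gamma_\star$.

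Fix $\gamma>\gamma_\star$, let $\epsilon\to0$, and put $R=\log(1/\epsilon)$. We claim that

$$\frac{\varrho(\gamma)}2\le\liminf\frac{\eta_\epsilon}R\le\limsup\frac{\eta_\epsilon}R<\infty. \tag{12}$$

For $(\mu_0,s_0)\in\mathcal S(\gamma)$, the triple $R\cdot(\mu_0,s_0,\max(1,\mu_0T+s_0G))$ is feasible and has loss $O(\epsilon R)$. Hence $E\ell_\epsilon(p)=O(\epsilon R)$. By (11) and Lemma 1, $\eta_\epsilon=O(R)$.

Since $\ell_0(R/2)\sim\sqrt\epsilon$, (11) and Markov's inequality also give $\Pr(p\le R/2)\to0$. Moreover,

$$\kappa s^2=E(p-U)^2\ge E\big[(R/2-U)_+^2\,1\{p>R/2\}\big].$$

Divide by $(R/2)^2$ and use uniform integrability. Every limit point of $2(\mu,s)/R$ then lies in $\mathcal S(\gamma)$, which proves (12).

By (12), we can choose $\gamma'\in(\gamma_\star,\gamma_2)$ so close to $\gamma_\star$ that $\eta_\epsilon(\kappa,\gamma')>\eta_\epsilon(\kappa,\gamma_2)$ for all small $\epsilon$. Also $\eta_\epsilon(\kappa,\gamma_2)\to\infty$. On the other hand, $\eta_\epsilon(\kappa,0)$ stays bounded, by $Ep_-\le2\log2$ and the last claim of Lemma 1. The intermediate value theorem supplies $\gamma_1\in(0,\gamma')$.

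**Part (b).** We show that $\eta_\epsilon(\kappa,\gamma_2)-\eta_\epsilon(\kappa,\gamma_1)$ is positive for $\kappa$ near $0$ and negative for $\kappa$ near $1$. Continuity in $\kappa$ then finishes the proof. Implicit constants depend only on $(\epsilon,\gamma)$.

*As $\kappa\to0$.* The solutions $(\mu,s)$ stay bounded, by (11) and Lemma 1. Since $\ell_\epsilon$ is 1-Lipschitz, $|L(\mu,s)-E\ell_\epsilon(U)|\le\sqrt\kappa\,s$. So $(\mu,s)$ converges to the minimizer of $E\ell_\epsilon(U)$. This function is strictly convex and even in $s$, so its minimizer has the form $(\mu_0,0)$. The first-order condition is $m(\mu_0)=(1-2\epsilon)m(\gamma)$. Hence $\lim\eta_\epsilon=\mu_0$ is strictly increasing in $\gamma$.

*As $\delta=1-\kappa\to0$.* Let $t_0=\log\{(1-\epsilon)/\epsilon\}>0$ be the minimizer of $\ell_\epsilon$. We first show that $p(U)\to t_0$ in $L^2$.

The triple $\big(0,\ t_0/\sqrt{\kappa\delta},\ t_0+t_0\sqrt{\delta/\kappa}\,G\big)$ is feasible and has loss $\ell_\epsilon(t_0)+O(\delta)$. Since $\ell_\epsilon''\le1/4$, we have $(\ell_\epsilon')^2\le\{\ell_\epsilon-\ell_\epsilon(t_0)\}/2$. Therefore

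$$\kappa s^2=\lambda^2E\ell_\epsilon'(p)^2=O(\lambda^2\delta).$$

By (2), $|\mu|\le\gamma s/\sqrt\kappa$, so $\eta=O(\lambda\sqrt\delta)$. Also $\delta=Eb\ge4/(4+\lambda)$, so $\lambda\ge4\kappa/\delta$. It follows that the event $\mathcal E=\{|U-t_0|\le\epsilon\lambda/2\}$ fails with probability $O(e^{-c/\delta})$ for some $c>0$.

The point $p(u)$ lies between $u$ and $t_0$, so $|g(-p)-\epsilon|\le|u-t_0|/\lambda$. On $\mathcal E$, this confines $p$ to a fixed compact interval, on which $g'$ is bounded below. Thus, on $\mathcal E$,

$$b=O(1/\lambda),\qquad |p-t_0|=O(|U-t_0|/\lambda).$$

The first bound gives $\delta=Eb=O(1/\lambda+e^{-c/\delta})$. Hence $\lambda=O(1/\delta)$ and $\eta^2=O(1/\delta)$. The second bound, together with $|p-t_0|\le|U-t_0|$ and Cauchy–Schwarz off $\mathcal E$, gives

$$E(p-t_0)^2=O\big(\delta+\delta^{-1}e^{-c/(2\delta)}\big)\to0.$$

Now (1) and (2) imply $\mu=E[Tp]$ and $Ep^2=\mu^2+\delta s^2$. Therefore $\mu\to t_0m(\gamma)$ and

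$$(1-\kappa)\,\eta_\epsilon^2\to t_0^2\{1-m(\gamma)^2\},$$

which is strictly decreasing in $\gamma$. $\square$

### A.4 Proof of Proposition 1

**Monotonicity.** Let $\phi_s$ be the $N(0,s^2)$ density. For a function $F$ of $U$, and any $\epsilon$,

$$\mathcal D[F]=\int F(u)k(u)\,du,\qquad k(u)=\int2\phi(t)\,t\,g'(\gamma t)\,\phi_s(u-\mu t)\,dt. \tag{13}$$

Since $\mu>0$, pairing $t$ with $-t$ shows that $k$ is odd and positive on $(0,\infty)$.

Let $M(u)=\min_v\{\ell_\epsilon(v)+(u-v)^2/(2\lambda)\}$. Then $\mathcal L_\epsilon=EM(U)-\kappa s^2/(2\lambda)$, and (1) says that this expression is stationary in $(\mu,s,\lambda)$. Hence $\partial_\gamma\mathcal L_\epsilon=\mathcal D[M]$.

For $u>0$ and $v=p(-u)$, we have $\ell_\epsilon(|v|)\le\ell_\epsilon(v)$ and $(u-|v|)^2\le(u+v)^2$. One of these is strict unless $v=0$. So $M(u)<M(-u)$ for almost every $u>0$, and (13) gives $\mathcal D[M]<0$.

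**Convergence.** We use Theorem 3 of Thrampoulidis et al. (2015). Let $H$, $\mathbf G$ and $\mathbf h$ have independent standard normal entries, and let $\Psi$ be continuous. With $w$ and $z$ ranging over compact sets, define

$$\Phi_1=\min_w\max_z\{z^\top Hw+\Psi(w,z)\},\qquad \Phi_2=\min_w\max_z\{\|w\|\mathbf G^\top z+\|z\|\mathbf h^\top w+\Psi(w,z)\}.$$

Then $\Pr(\Phi_1<c)\le2\Pr(\Phi_2\le c)$. If the sets are convex and $\Psi$ is convex–concave, then also $\Pr(\Phi_1>c)\le2\Pr(\Phi_2\ge c)$.

After whitening and rotating, the training objective is $n^{-1}\sum_i\ell_\epsilon(\mu T_i+H_i^\top w)$, where the $H_i\sim N(0,I_{d-1})$ are independent of the $T_i$. Condition on $\mathbf T=(T_i)$, fix $\mu$, and represent $\ell_\epsilon$ by its convex conjugate on $[\epsilon-1,\epsilon]$.

In $\Phi_2$, the best $w$ of norm $s$ is $-s\mathbf h/\|\mathbf h\|$. By the minimax theorem, its value divided by $n$ is

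$$\min\Big\{n^{-1}\textstyle\sum_i\ell_\epsilon(v_i):\ \|v-\mu\mathbf T-s\mathbf G\|\le s\|\mathbf h\|\Big\}.$$

This is $L(\mu,s)$ computed from the empirical law of the $(T_i,G_i)$, with $\|\mathbf h\|^2/n$ in place of $\kappa$. That law converges in Wasserstein distance and $\ell_\epsilon$ is Lipschitz. So the value converges in probability to $L(\mu,s)$, uniformly on compact sets.

Choose $R$ such that $L>1$ whenever $\max(|\mu|,s)\ge R$. Apply the two-sided comparison on $\{\|w\|\le R\}$ and the one-sided comparison on $\{\|w\|=R\}$. Both conclusions are uniform in $|\mu|\le R$, since the objective is $O_P(1)$-Lipschitz in $\mu$.

The minimum over $\{|\mu|\le R,\|w\|\le R\}$ therefore tends to $\min L=\mathcal L_\epsilon$. With probability tending to one, the objective on the boundary of this set exceeds its value $\log2$ at the origin. By convexity, the restricted minimum then equals $\hat L$. Consistency of the inverse follows as in Section A.2. $\square$

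## B Proofs of Lemmas

### Proof of Lemma 1

*Lower bounds.* For a feasible triple, $\|v\|_2\le2\eta$ and $\|U\|_4=3^{1/4}\eta$. Hölder's inequality gives

$$(1-\sqrt\kappa)\eta^2\le E[vU]\le\|v\|_1^{1/2}\|v\|_2^{1/2}\|U\|_4,$$

which proves the bound on $E|v|$.

If $\kappa<\kappa_\star(\gamma)$, then $\|U_-\|_2>\sqrt\kappa\,s$ whenever $(\mu,s)\ne0$. By homogeneity and compactness,

$$E[v_-U_-]\ge-E[vU_-]\ge\|U_-\|_2\big(\|U_-\|_2-\sqrt\kappa\,s\big)\ge c'\eta^2$$

for some $c'>0$. The same use of Hölder's inequality bounds $Ev_-$. With (11), these bounds make $L$ coercive.

*Existence.* The feasible set is convex and $\ell_\epsilon$ is convex and Lipschitz, so $L$ is convex and continuous. It is not minimized at $s=0$. Indeed,

$$v=\mu T+s\big\{G-\sqrt\kappa\,\ell_\epsilon'(\mu T)/\|\ell_\epsilon'(\mu T)\|_2\big\}$$

is feasible, and its loss has derivative $-\sqrt\kappa\,\|\ell_\epsilon'(\mu T)\|_2<0$ at $s=0$.

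Fix $s>0$. By (3), $\|\psi\|_2$ has positive derivative in $\lambda$. It increases from $0$ to $\infty$ if $\epsilon=0$, and to $\|t_0-U\|_2\ge s$ if $\epsilon>0$. So a unique smooth $\lambda(\mu,s)$ satisfies $E\psi^2=\kappa s^2$. By Lagrangian sufficiency, $v=p(U)$ attains $L(\mu,s)$. Differentiating, with $\ell_\epsilon'(p)=-\psi/\lambda$, gives

$$\nabla L=-\lambda^{-1}\big(E[T\psi],\ E[G\psi]+\kappa s\big).$$

Since $E[G\psi]=-sEa$, the solutions of (1) correspond exactly to the minimizers of $L$.

*Uniqueness and smoothness.* We show that the Jacobian of $(E[T\psi],\,E[G\psi]+\kappa s,\,E\psi^2-\kappa s^2)$ in $(\mu,s,\log\lambda)$ is nonsingular at a solution. Let $(x,y,z)$ be in its kernel. Put $J=xT+yG+z\psi$ and $\theta=z-y/s$. By (3), the variation of $\psi$ is $z\psi-aJ$, so

$$E[aTJ]=0,\qquad E[aGJ]=-\kappa s\theta,\qquad E[a\psi J]=\kappa s^2\theta .$$

Let $J_0=J-\theta\psi=xT+(y/s)(sG+\psi)$. These identities give $E[aJ_0J]=0$ and $E[a\psi J_0]=\theta E[b\psi^2]$. Hence

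$$0=E[aJ_0^2]+\theta^2E[b\psi^2],$$

so $J_0=0$ and $\theta=0$. Since $E[TJ_0]=x$ and $E[GJ_0]=(1-\kappa)y$, the kernel is trivial.

The minimizers of $L$ are thus isolated, and by convexity there is only one. The implicit function theorem gives differentiability.

*Positivity of $\mu$.* At fixed $(s,\lambda)$, the function $\mu\mapsto E[T\psi(\mu T+sG)]$ is strictly decreasing. At $\mu=0$ it equals $m(\gamma)\,Ep(sG)$, which is positive for $\gamma>0$ by (4). $\square$

### Proof of Lemma 2

Let $f$ be the density of $U$, let $j=f'/f$, and let $\tau(u)=E[V\mid U=u]$. The conditional law of $T$ given $U=u$ has strictly monotone likelihood ratio in $u$. So $\tau$ is strictly increasing and $\chi$ is strictly decreasing. From $V=\rho^2(U+W)$ and Tweedie's formula,

$$\tau(u)=\rho^2\{u+\chi(u)\},\qquad s^2j(u)=\tau(u)-u=\rho^2\chi(u)-(1-\rho^2)u. \tag{14}$$

Thus $j$ is strictly decreasing, and is positive on $(-\infty,0]$.

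By (6), $\chi f$ is proportional to $\int\phi(t)g'(\gamma t)\phi_s(u-\mu t)\,dt$. This is a convolution of even, strongly log-concave functions, so it is even and strongly log-concave. Hence $\tilde j=(\log\chi f)'$ is strictly decreasing and vanishes at $0$.

Finally, (4) gives

$$a(u)<a(-u)\qquad\text{for }u>0. \tag{15}$$

**(a)** Positivity of $C$ and $\tilde C$ is immediate. Next, $A=s^2\int a\,(\chi f)'$, and $(\chi f)'$ is odd and negative on $(0,\infty)$. So (15) gives $A>0$. The function $b\psi=1/\{1/\psi+g(p)\}$ is strictly decreasing, so $B>0$.

The function $ap$ is odd about $u_1<0$ and positive to its right. Also $(\chi f)(u_1+x)>(\chi f)(u_1-x)$ for $x>0$. Hence $\tilde P>0$.

**(b)** We use a classical single-crossing argument (see Karlin, 1968). Suppose that $EF(U)=0$ and that $F(u)$ has the sign of $u-u^*$. Suppose also that $h_1>0$ is decreasing, $h_2$ is strictly decreasing, and $h_2(u^*)>0$. Then $h_1h_2-(h_1h_2)(u^*)$ has the sign of $u^*-u$, so

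$$E[Fh_1h_2]<0. \tag{16}$$

Apply this with $F=\psi p$ and $u^*=u_1$. Integration by parts gives

$$C-2P=\int(\psi^2p)'f=-E[\psi p\cdot\psi j]>0,$$

$$\tilde C-\tilde P=\int(\psi p)'\chi f=-E[\psi p\cdot\chi\tilde j]>0 .$$

**(c)** The inequalities $r_2>0$ and $r_3>0$ follow from (13), from (15), and from the fact that $\psi$ is positive and strictly decreasing.

For $t>0$, write $\psi_\pm=\psi(sG\pm\mu t)$. Pairing $t$ with $-t$ gives

$$r_1-r_3=\int_0^\infty2\phi(t)\,t\,g'(\gamma t)\;E\Big[(\psi_++\psi_-)\Big(\mu t-\frac{\psi_--\psi_+}2\Big)\Big]dt .$$

This is positive because $|\psi'|<1$.

For $r_4$, let $c=k(u_1)/f(u_1)<0$. Then

$$k(u)-cf(u)=\int\{tg(-\gamma t)-c\}\,2\phi(t)g(\gamma t)\,\phi_s(u-\mu t)\,dt .$$

The function $tg(-\gamma t)$ increases from $-\infty$ to $0$ on $(-\infty,0]$ and is positive afterwards. So the factor in braces changes sign once, from negative to positive.

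The integral vanishes at $u=u_1$. The ratio $\phi_s(u-\mu t)/\phi_s(u_1-\mu t)$ is strictly increasing in $t$ for $u>u_1$, and strictly decreasing for $u<u_1$. Hence $k-cf$ has the sign of $u-u_1$, as does $\psi p$. By (2), $r_4=\int\psi p\,(k-cf)>0$.

**(d)** By (6), $E[a(p-\psi)W]=\tilde P+\tilde C-\kappa s^2$. Applying (5) to $F=sG\,a(U)$, and integrating by parts in $G$ once more, gives

$$E[sG\,aW]=s^2E[a'\chi]-s^2Ea=-A-\kappa s^2.$$

Since $V=p-\psi-sG$, subtracting yields the formula for $K$. Finally, by (14),

$$-N=E[b\psi\tau]=\rho^2E[b\psi(p-\psi+\chi)]=\rho^2(-P-C+\tilde C).\qquad\square$$

### Proof of Lemma 3

By (1) and (2),

$$\frac{s^2}{\alpha^2}=\frac{\kappa\,E\psi^2}{(E[g(-Q)\psi])^2}.$$

We bound the numerator by $2(E\psi)^2$ and the denominator from below by $(E\psi)^2/e^2$.

The function $\psi$ is log-concave, because $-\psi'/\psi=1/\{\psi+1/g(p)\}$ is increasing. The density $f$ is log-concave by (14). By Prékopa's theorem, marginals of log-concave functions are log-concave, so $h(x)=E\psi(U+x)$ is log-concave. Since $h'(0)=-\kappa$, we get $h(x)\le h(0)e^{-\kappa x/h(0)}$.

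Because $\psi$ is positive and 1-Lipschitz, $\int_0^\infty\psi(u+x)\,dx\ge\psi(u)^2/2$. Therefore

$$\tfrac12E\psi^2\le\int_0^\infty h(x)\,dx\le(E\psi)^2/\kappa .$$

For the denominator, reweight the probability measure by $\psi(U)/E\psi$. Under the new measure, $Q$ has mean zero by (1). Its density is proportional to $\phi(q/\gamma)\,g(q)\,E\psi(\alpha q+sG)$, which is log-concave. Adding an independent standard logistic variable $\Lambda$ preserves both properties.

Grünbaum's inequality states that a log-concave real random variable falls on either side of its mean with probability at least $1/e$ (Lovász and Vempala, 2007, Lemma 5.4). Hence, with probability taken under the new measure,

$$\frac{E[g(-Q)\psi]}{E\psi}=\Pr(Q+\Lambda\le0)\ge\frac1e.\qquad\square$$

### Proof of Lemma 4

Since $E[\psi\tau]=0$, the increasing function $\tau$ has a zero $u_0$. By (14), $u_0<0$ and $\tau'\le1$. Integrate by parts and apply (16) with $F=\psi\tau$ and $u^*=u_0$:

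$$N=-\int(\psi^2/2)'\,\tau f=\tfrac12E[\psi^2\tau']+\tfrac12E[\psi\tau\cdot\psi j]<\tfrac12\kappa s^2 .$$

So $N>C$ implies $\kappa s^2>2C$. Since $C\ge4\kappa s^2/(4+\lambda)$, it also implies $\lambda>4$.

Put $\Delta=\chi-\psi$, so that $\tau=\rho^2(p+\Delta)$. Conditioning on $U$ and using $W=V/\rho^2-U$ gives

$$K=\rho^{-2}E[a\operatorname{var}(V\mid U)]+N+\rho^2E[a\Delta(p+\Delta)]. \tag{17}$$

We bound the first and last terms from below.

*First term.* Given $U=u$, the density of $V$ is proportional to $\phi(v/\mu)\,g(v/\alpha)\,\phi_s(u-v)$. The second derivative of its negative logarithm is at most $1/(\rho^2s^2)+1/(4\alpha^2)$. The Cramér–Rao inequality and Lemma 3 give

$$\rho^{-2}\operatorname{var}(V\mid U)\ge\frac{s^2}{1+s^2/(4\alpha^2)}\ge\frac{s^2}{1+e^2/2}.$$

Since $s^2Ea=\kappa s^2>2C$, the first term of (17) exceeds $2C/(1+e^2/2)>0.42\,C$.

*Last term.* Since $\Delta>-\psi$, we have $\Delta(p+\Delta)\ge-\psi p$ where $p\ge0$. Where $p<0$, we use $\Delta(p+\Delta)\ge-p^2/4$. As $\rho<1$, the last term of (17) is at least

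$$-E[a\psi p_+]-E[ap_-^2/4]=-P-E\big[a(\psi p_-+p_-^2/4)\big].$$

Now use $\psi\le\lambda$, the identity $\lambda ae^{-p}=b\psi^2$, and the bounds $x\le e^{x-1}$ and $x^2/4\le e^{x-2}$ for $x\ge0$. Since $\lambda>4$, they give

$$E\big[a(\psi p_-+p_-^2/4)\big]\le\Big(\frac1e+\frac1{e^2\lambda}\Big)C<0.41\,C .$$

Substituting both bounds into (17) gives $K>N-P>C-P$. By Lemma 2(b), $C-P>P$. $\square$
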